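# A Short Proof of the Asymptotic Optimality of Cross-Validation Model Averaging for Varying-Coefficient Models with Response Missing at Random

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Wang (2024) showed that, under six regularity conditions, jackknife model averaging of inverse probability weighted B-spline fits is asymptotically optimal in squared error. We give a self-contained proof built on one deterministic inequality and two applications of Markov's inequality. Let $d$ be the dimension spanned by all candidate designs and $\xi_\pi$ the minimal risk. The proof needs a regular, correctly specified selection probability model, bounded error variances and mean square signal, leverages at most of order $d/n$, and $d/\xi_\pi\to0$. All of these follow from the original assumptions. The proof also shows that the loss ratio is $1+O_p(d/\xi_\pi)$, without higher moments or a restriction on the number of candidates.

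**Keywords:** Jackknife Model Averaging, Response Missing at Random, Asymptotic Optimality, Oracle Inequality

## 1. Introduction

Model averaging combines the fits of several candidate models instead of committing to one of them. A rule for choosing the weights is usually justified by asymptotic optimality: its squared error, divided by that of the best weights, tends to one.

Hansen (2007) [1] and Wan *et al.* (2010) [2] established this property for the Mallows criterion, building on Li (1987) [3]. Hansen and Racine (2012) [4] and Zhang *et al.* (2013) [5] did so for the jackknife criterion. Later, Zhang (2021) [6] and Peng (2025) [7] relaxed the rate conditions, while keeping fourth moments and a restriction on the number of candidates. Recently, Peng (2026) [8] used strong convexity and chaining to obtain sharp oracle inequalities for Mallows averaging with sub-Gaussian errors. These results concern fully observed data.

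For responses missing at random, Wei and Wang (2021) [9] proved the optimality of cross-validation weights in linear models, and Li and Wang (2024) [10] extended it to varying-coefficient models. The proof in [10] passes from the loss to the risk, then to a leave-one-out risk, and then to a leave-one-out loss. It has four lemmas. Seven of its uniform limits rest on the moment inequality of Whittle (1960) [11] and union bounds over the candidates, and the equivalence of the two risks is imported from [5].

In this paper we prove Theorem 1 of [10] directly. Under its conditions the cross-validation criterion differs negligibly from the residual sum of squares. All the averaged fits lie in one space of dimension $d$, so only the noise in that space affects a comparison between them. This has three advantages. Firstly, the leave-one-out loss and risk, Whittle's inequality and the union bounds are not needed, and no result is imported. Secondly, second moments suffice and the number of candidates plays no role. Finally, we obtain a rate of convergence. The requirement, implied by the conditions of [10], that $d$ be negligible relative to the minimal risk is retained.

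The ingredients are not new. The rank and leverage conditions come from [5]. Expanding cross-validation around the residual sum of squares is a familiar device; see [3] and [6]. Projecting the noise on the span of the fits and exploiting convexity are standard in aggregation theory; see Tsybakov (2003) [12], Rigollet (2012) [13] and, for the use of convexity, [8]. The dimension of that span also enters the sample-splitting bounds of Cui and Yang (2026) [14]. Our bound for the estimated selection probabilities is essentially that of [10], reproved here. What we add is the observation that these elementary steps already give the whole theorem.

Sections 2 and 3 recall the estimator and its weights. Section 4 states the conditions and the theorem, Section 5 gives the proof, and Section 6 concludes.

## 2. Model Framework and Model Averaging Estimator

The setting is that of [10]. Independent observations follow

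$$
Y_i=\mu_i+\varepsilon_i,\qquad \mu_i=\sum_{j=1}^pX_{ij}\beta_j(U_i),\qquad E(\varepsilon_i\mid \mathbf X_i,U_i)=0,\qquad i=1,\dots,n.
$$

The covariates are always observed, and $\delta_i$ is the indicator that $Y_i$ is observed. Missingness at random means that

$$
P(\delta_i=1\mid Y_i,\mathbf X_i,U_i)=\pi(\mathbf X_i,U_i)=:\pi_i .
$$

The weighted responses $Z_{\pi,i}=\delta_iY_i/\pi_i$ then satisfy

$$
Z_\pi=\mu+\varepsilon_\pi,\qquad E(\varepsilon_\pi\mid\mathbf X,U)=0 .
$$

We write $\Omega$ for the conditional covariance matrix of $\varepsilon_\pi$.

There are $M_n$ candidate models, at least one of them nonempty. Candidate $m$ uses $k_m$ covariates, which form the $n\times k_m$ matrix $\mathbf X_{(m)}$. Given a B-spline basis $B_1,\dots,B_{L_n}$, its design matrix $W_m$ has the $k_mL_n$ columns

$$
\operatorname{diag}\{B_l(U_1),\dots,B_l(U_n)\}\,x,\qquad 1\le l\le L_n,\quad x\text{ a column of }\mathbf X_{(m)} . \tag{1}
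$$

As in [10], $W_m$ has full column rank, and $P_m=W_m(W_m^\top W_m)^{-1}W_m^\top$ is the orthogonal projection on its column space. For the empty model, $P_m=0$. The averaged fit is $P(\omega)Z_\pi$, where

$$
P(\omega)=\sum_{m=1}^{M_n}\omega_mP_m,\qquad \omega\in\mathcal H_n=\Big\{\omega\in[0,1]^{M_n}:\sum_m\omega_m=1\Big\}.
$$

## 3. Weight Selection

The selection probability follows a correctly specified parametric model, $\pi_i=\pi(\mathbf X_i,U_i;\alpha_0)$. Let $\hat\alpha_n$ be the maximum likelihood estimator, and put

$$
\hat\pi_i=\pi(\mathbf X_i,U_i;\hat\alpha_n),\qquad z_i=\delta_iY_i/\hat\pi_i .
$$

The vector $z$ is called $Z_{\hat\pi}$ in [10].

Let $t$ be the prediction of $z_i$ by candidate $m$ fitted without observation $i$. If $z_i$ is replaced by $t$, that fit also solves the full least squares problem. Hence $t=(P_mz)_i+P_{m,ii}(t-z_i)$. The vector of leave-one-out residuals therefore has the familiar form $D_m(I-P_m)z$, where $D_m=\operatorname{diag}\{(1-P_{m,ii})^{-1}\}$. The criterion and the selected weights are

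$$
CV(\omega)=\Big\|\sum_m\omega_mD_m(I-P_m)z\Big\|^2,\qquad \hat\omega\in\arg\min_{\omega\in\mathcal H_n}CV(\omega), \tag{2}
$$

and the estimator of $\mu$ is $P(\hat\omega)z$. If some $P_{m,ii}=1$, let $\hat\omega$ be arbitrary; we shall see that this event has vanishing probability.

## 4. Asymptotic Optimality

Define the loss, the risk and the minimal risk by

$$
L(\omega)=\|\mu-P(\omega)z\|^2,\qquad R_\pi(\omega)=E\{\|\mu-P(\omega)Z_\pi\|^2\mid\mathbf X,U\},\qquad \xi_\pi=\inf_{\omega\in\mathcal H_n}R_\pi(\omega).
$$

Here $L$ is the loss $L_{\hat\pi}$ of [10]. Let $\omega_m^0$ be the $m$th vertex of $\mathcal H_n$, and set

$$
r_u=\operatorname{rank}(\mathbf X_{(1)},\dots,\mathbf X_{(M_n)}),\qquad d=\operatorname{rank}(W_1,\dots,W_{M_n})\ge1,\qquad h=\max_{m,i}P_{m,ii}.
$$

Limits are taken as $n\to\infty$. For possibly random $b_n$, the notation $a_n=O_p(b_n)$ means that $a_n/b_n$ is bounded in probability. The conditions of [10] are the following.

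**(C1)** $\hat\alpha_n$ is $\sqrt n$-consistent and meets the regularity conditions for asymptotic normality. The function $\pi(\cdot\,;\alpha)$ is bounded away from zero and twice continuously differentiable in $\alpha$. On a neighborhood of $\alpha_0$, $\max_i\|\partial\pi(\mathbf X_i,U_i;\alpha)/\partial\alpha\|=O_p(1)$.

**(C2)** For constants $C_e$ and $C_p$, almost surely $\lambda_{\max}(\Omega)\le C_e$ and $P_{m,ii}\le C_pk_m/n$ for all $m,i$.

**(C3)** $r_u/\xi_\pi\to0$ almost surely.

**(C4)** $\|\mu\|^2=O(n)$. For some integer $G\ge1$ and constant $C_v$, almost surely $E(\varepsilon_{\pi,i}^{4G}\mid\mathbf X_i,U_i)\le C_v$ and $M_n\xi_\pi^{-2G}\sum_mR_\pi(\omega_m^0)^G\to0$.

**(C5)** Each $\beta_j$ has a Hölder continuous derivative of the order used for the splines.

**(C6)** The density of $U$ is bounded above and away from zero on its support.

**Remark 1** The derivative bound in (C1) is understood to be uniform over the neighborhood. This is how [10] uses it, at random intermediate points depending on $i$.

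We use (C2)–(C6) only through the following consequence, which is checked in Lemma 1.

**(D)** Almost surely $\lambda_{\max}(\Omega)\le C_e$ and $h\le C_pd/n$. Moreover, $\|\mu\|^2=O_p(n)$ and $d/\xi_\pi\xrightarrow{p}0$.

**Remark 2** As stated in [10], (C2) forces $L_n\le C_p$; see the proof of Lemma 1. To let the number of knots diverge, as [10] intends, one should count spline regressors instead of covariates, replacing $k_m$ by $k_mL_n$ in (C2) and $r_u$ by $d$ in (C3). Since $k_mL_n\le d$, this version of the conditions also implies (D). Theorem 1 therefore covers both versions.

**Theorem 1** *Suppose that (C1)–(C6) hold or, more generally, that (C1) and (D) hold. Then*

$$
\frac{L(\hat\omega)}{\inf_{\omega\in\mathcal H_n}L(\omega)}=1+O_p\Big(\frac d{\xi_\pi}\Big)\xrightarrow{p}1 .
$$

The convergence under (C1)–(C6) is Theorem 1 of [10].

## 5. Proof of the Theorem

Put $e=z-\mu$, and let $\omega^*$ minimize $L$ on the compact set $\mathcal H_n$. Let $H$ be the orthogonal projection on the column space of $(W_1,\dots,W_{M_n})$, so that $\operatorname{tr}H=d$. Both $P(\omega)$ and $I-P(\omega)$ are averages of orthogonal projections and so have operator norm at most one. Also $HP(\omega)=P(\omega)=P(\omega)H$, which gives

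$$
\|P(\omega)x\|\le\|Hx\|\qquad\text{for all }\omega\in\mathcal H_n,\ x\in\mathbb R^n. \tag{3}
$$

**Lemma 1** *Conditions (C2)–(C4) imply (D).*

**Proof of Lemma 1.** Since $k_m\le d$, (C2) gives $h\le C_pd/n$. Summing the leverage bound over $i$ for a nonempty candidate gives $k_mL_n=\operatorname{tr}P_m\le C_pk_m$, so $L_n\le C_p$. By (1), $d\le L_nr_u\le C_pr_u$, and (C3) yields $d/\xi_\pi\to0$. The bounds on $\Omega$ and $\mu$ are part of (C2) and (C4). ∎

The next lemma is deterministic.

**Lemma 2** *If $h\le1/2$, then*

$$
L(\hat\omega)-L(\omega^*)\le4\|He\|^2+24h\|z\|^2 .
$$

**Proof of Lemma 2.** We have $\|D_m-I\|\le h/(1-h)\le2h$. Thus the vector inside the norm in (2) is within $2h\|z\|$ of $z-P(\omega)z$, whose norm is at most $\|z\|$. For every $\omega$, it follows that

$$
\big|CV(\omega)-\|z-P(\omega)z\|^2\big|\le(4h+4h^2)\|z\|^2\le6h\|z\|^2. \tag{4}
$$

Write $\Delta=L(\hat\omega)-L(\omega^*)$ and $v=P(\hat\omega)z-P(\omega^*)z$. Since

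$$
\|z-P(\omega)z\|^2=\|e\|^2+2e^\top\{\mu-P(\omega)z\}+L(\omega),
$$

the inequality $CV(\hat\omega)\le CV(\omega^*)$ and (4) give

$$
\Delta\le2e^\top v+12h\|z\|^2. \tag{5}
$$

Next, $\Delta=\|v\|^2+2v^\top\{P(\omega^*)z-\mu\}$. The last term is the derivative of $L$ at its minimizer $\omega^*$ along the segment to $\hat\omega$, so it is nonnegative. Hence $\|v\|^2\le\Delta$. Because $v=Hv$,

$$
2e^\top v=2(He)^\top v\le2\|He\|^2+\tfrac12\|v\|^2\le2\|He\|^2+\tfrac12\Delta .
$$

Substituting this in (5) proves the lemma. ∎

**Proof of Theorem 1.** By Lemma 1 we may assume (C1) and (D).

*Step 1: the noise.* By (D),

$$
E(\|\varepsilon_\pi\|^2\mid\mathbf X,U)=\operatorname{tr}\Omega\le C_en,\qquad E(\|H\varepsilon_\pi\|^2\mid\mathbf X,U)=\operatorname{tr}(H\Omega)\le C_ed. \tag{6}
$$

Markov's inequality and the bound on $\mu$ give $\|Z_\pi\|^2=O_p(n)$ and $\|H\varepsilon_\pi\|^2=O_p(d)$. By (C1) and the mean value theorem, $\max_i|\pi_i/\hat\pi_i-1|=O_p(n^{-1/2})$. As $z_i=(\pi_i/\hat\pi_i)Z_{\pi,i}$, we obtain $\|z-Z_\pi\|=O_p(1)$. Since $e=\varepsilon_\pi+(z-Z_\pi)$ and $d\ge1$,

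$$
\|z\|^2=O_p(n),\qquad\|He\|^2=O_p(d). \tag{7}
$$

*Step 2: the denominator.* Split the risk into squared bias and variance, and write $\mu-P(\omega^*)\mu=\{\mu-P(\omega^*)z\}+P(\omega^*)e$. By (3) and (6),

$$
\xi_\pi\le R_\pi(\omega^*)\le\|\mu-P(\omega^*)\mu\|^2+C_ed\le2L(\omega^*)+2\|He\|^2+C_ed .
$$

The bound on $R_\pi$ holds for all weights simultaneously, so it applies at the random point $\omega^*$. The last two terms are $O_p(d)=o_p(\xi_\pi)$. Therefore

$$
L(\omega^*)\ge\xi_\pi/3>0\quad\text{with probability tending to one.} \tag{8}
$$

*Step 3: the excess loss.* We have $L(\omega^*)\le(\|\mu\|+\|z\|)^2=O_p(n)$, so (8) gives $\xi_\pi=O_p(n)$. Hence $h\le C_p(d/\xi_\pi)(\xi_\pi/n)\xrightarrow{p}0$, and Lemma 2 applies with probability tending to one. With (7) it gives

$$
0\le L(\hat\omega)-L(\omega^*)\le4\|He\|^2+24C_p\frac dn\|z\|^2=O_p(d).
$$

Dividing by $L(\omega^*)$ and using (8) completes the proof. ∎

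**Remark 3** The following example is not part of the proof. It shows that the theorem becomes false if $k_m$ is replaced by $k_mL_n$ in (C2) while (C3) is left unchanged, which is why Remark 2 changes both.

Take $n$ even, $p=1$ and $X_i=Y_i=1$. Let the $U_i$ be uniform and the $\delta_i$ be independent Bernoulli$(1/2)$ variables, independent of $U$, with the model $\pi\equiv\alpha\in[1/4,3/4]$. Use piecewise constant splines with two observations in each cell, and put weight $w$ on the full model and $1-w$ on the empty one.

The leverages of the full model are $1/2=L_n/n$, and $R_\pi(w)=n\{(1-w)^2+w^2/2\}$. So $\xi_\pi=n/3$ and $r_u=1$, and the modified (C2) and all the other conditions hold with $G=1$. By the law of large numbers, in probability and uniformly in $w$,

$$
L(w)/n\to(1-w)^2+w^2/2,\qquad CV(w)/n\to1+(1-w)^2+w^2 .
$$

Thus $\hat w\to1/2$, and the loss ratio tends to $(3/8)/(1/3)=9/8$.

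## 6. Conclusions

The optimality theorem of Li and Wang (2024) [10] follows from a deterministic bound on the excess loss and the two second-moment bounds in (6). Conditions (C5) and (C6) are not needed, nor is any part of (C4) other than the bound on $\|\mu\|$.

The argument relies on $d/\xi_\pi\to0$, which says that approximation error dominates estimation error. Like the original theorem, it does not cover a minimal risk of order $d$ or a misspecified selection probability model.

## References

[1] Hansen, B.E. (2007) Least Squares Model Averaging. *Econometrica*, **75**, 1175-1189.

[2] Wan, A.T.K., Zhang, X. and Zou, G. (2010) Least Squares Model Averaging by Mallows Criterion. *Journal of Econometrics*, **156**, 277-283.

[3] Li, K.-C. (1987) Asymptotic Optimality for $C_p$, $C_L$, Cross-Validation and Generalized Cross-Validation: Discrete Index Set. *Annals of Statistics*, **15**, 958-975.

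[4] Hansen, B.E. and Racine, J.S. (2012) Jackknife Model Averaging. *Journal of Econometrics*, **167**, 38-46.

[5] Zhang, X., Wan, A.T.K. and Zou, G. (2013) Model Averaging by Jackknife Criterion in Models with Dependent Data. *Journal of Econometrics*, **174**, 82-94.

[6] Zhang, X. (2021) A New Study on Asymptotic Optimality of Least Squares Model Averaging. *Econometric Theory*, **37**, 388-407.

[7] Peng, J. (2025) Mallows-Type Model Averaging: Non-Asymptotic Analysis and All-Subset Combination. arXiv:2505.02637.

[8] Peng, J. (2026) Optimal Rates for Aggregation of Affine Estimators. arXiv:2609.07166.

[9] Wei, Y. and Wang, Q. (2021) Cross-Validation-Based Model Averaging in Linear Models with Response Missing at Random. *Statistics and Probability Letters*, **171**, 108990.

[10] Li, H. and Wang, X. (2024) Cross Validation Based Model Averaging for Varying-Coefficient Models with Response Missing at Random. *Journal of Applied Mathematics and Physics*, **12**, 764-777.

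[11] Whittle, P. (1960) Bounds for the Moments of Linear and Quadratic Forms in Independent Variables. *Theory of Probability and Its Applications*, **5**, 302-305.

[12] Tsybakov, A.B. (2003) Optimal Rates of Aggregation. In: *Learning Theory and Kernel Machines*, Springer, 303-313.

[13] Rigollet, P. (2012) Kullback-Leibler Aggregation and Misspecified Generalized Linear Models. *Annals of Statistics*, **40**, 639-665.

[14] Cui, B. and Yang, Y. (2026) Non-Nested Least-Squares Model Averaging: Oracle Improvement and Adaptive Candidate Model Construction. arXiv:2611.40981.
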